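# On the Exact Delay Margin of Decomposable Systems with Switching Topology and Unknown Output Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much unknown, arbitrarily fast-varying output delay can be tolerated in a class of LPV systems with a measured piecewise constant parameter and a dwell time. We assume that the reachable subspace and the kernel of the output matrix do not depend on the parameter. We also assume that the frozen transfer matrices have normal rank at least three, or two if there are two outputs. This rank condition holds for decomposable systems of three or more agents with nonzero transfer matrices. We prove that exponential stabilization is possible exactly when the unreachable dynamics are stable and the system is detectable under all samplings whose gaps do not exceed the delay bound. In particular, knowing the delay does not enlarge the margin. The controller is nonlinear and centralized, and it makes the plant input-to-state stable. With one output, the equivalence can fail. For a benchmark of six nonholonomic agents, the admissible delay bound rises from 0.3593 to any finite value.

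## 1. Introduction

A decomposable system consists of identical agents whose interaction is described by a pattern matrix; see Massioni and Verhaegen (2009) and Eichler et al. (2014). When the agents report through a shared network, the topology may switch, and the measurements may arrive late, out of order and without time stamps. It is then natural to ask for the largest delay that feedback can tolerate.

Zakwan, Ahmed and Bajcinca (2020), building on Ahmed et al. (2018), represent these networks as LPV systems. Their Theorem 3 shows that an observer-based controller is stabilizing for all piecewise continuous delays bounded by

$$\bar\tau<\frac{(1-a)(1-c)}{d\,s_1s_2\,((1-a)+b\,s_3)},$$

where the constants come from the chosen controller and observer gains. Other sufficient conditions for delayed LPV systems appear in Zakwan and Ahmed (2020) and Wu (2026). For time-invariant plants, limitations of time-invariant controllers are studied by Middleton and Miller (2007) and Qi et al. (2017). Arbitrarily large delays have been handled in three situations:

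- The delay is unknown but constant or slowly varying (Miller and Davison, 2005; Gaudette and Miller, 2014).
- The state matrix is nilpotent (Zhou and Zhang, 2025; Zhang et al., 2026).
- The delay varies fast but is known, and a rank condition holds (Zhang and Fridman, 2026).

In this paper, we replace the sufficient bound above by a necessary and sufficient condition, under the structural Assumption 1 of Section 3. The delay is unknown and may vary arbitrarily fast, and the plant may switch and be exponentially unstable. For this class, we improve on Zakwan, Ahmed and Bajcinca (2020) in three ways: (i) our margin is optimal among all causal controllers, even those that know the delay, and it can be infinite; (ii) we obtain input-to-state stability; (iii) the pattern matrices need not commute. In exchange, our controller is nonlinear and centralized. Their theorem does not need Assumption 1, and we claim no improvement outside this class.

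Our controller moves the known part of the output along a large curve, so that each measurement shows approximately when it was taken. The component of the measurement along the curve is lost. We therefore choose the curve online, so that a direction of large uncertainty can always be read. Probing goes back to Feldbaum (1960). Deng et al. (2021) estimate a delay from an auxiliary signal in an additional communication loop, whereas our signal passes through the plant. We also use the splitting into a known response and an unknown initial state (see Bobtsov et al., 2020), functional reproducibility (Brockett and Mesarović, 1965), norm estimation (Sontag and Wang, 1997), and zooming (Brockett and Liberzon, 2000; Liberzon and Nešić, 2007).

Section 2 sets up the models, Section 3 contains the main result, Section 4 gives applications, and Section 5 lists open cases. The technical lemmas and the remaining proofs are in the appendices.

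We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, and $F^+$ for the pseudoinverse of $F$. Rows are stacked as $[h;h']$. The normal rank of a transfer matrix is its rank over the rational functions.

## 2. LPV Modeling of Decomposable Systems

Consider the network of $N$ agents

$$\dot x(t)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t-\tau(t)).\tag{1}$$

Each of its three matrices has the form $I_N\otimes\bar M^a+\mathcal P(t)\otimes\bar M^b$, where

$$\mathcal P(t)=\sigma(t)\mathcal P_1+(1-\sigma(t))\mathcal P_2,\qquad \sigma(t)\in[0,1],$$

and $\mathcal P_1,\mathcal P_2$ are symmetric.

Fix $0<\underline\delta\le\bar\delta$. A parameter signal is *admissible* if it is constant on intervals $[t_k,t_{k+1})$ with $t_0\le0$ and $t_{k+1}-t_k\in[\underline\delta,\bar\delta]$. Consecutive values may coincide. This class is invariant under forward shifts. A delay is *admissible* if it is piecewise continuous with values in $[0,\bar\tau]$.

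We study the LPV system

$$\dot\omega=\mathcal A(\rho)\omega+\mathcal B(\rho)v+d_1,\qquad r(t)=\mathcal C(\rho(t))\,\omega(t-\tau(t))+d_2(t).\tag{2}$$

Here $\omega\in\mathbb R^n$, the matrices are affine in $\rho$, and $\rho$ is admissible with values in a compact interval $P$. The initial function on $[-\bar\tau,0]$ is continuous. The disturbances are bounded and piecewise continuous, and we set $D=\sup_{t\ge0}(|d_1(t)|+|d_2(t)|)$.

The network (1) is an instance of (2) with $\rho=\sigma$. Another instance is its *agent model*, in which $\mathcal A(\rho)=\bar A^a+\rho\bar A^b$, and similarly for $\mathcal B$ and $\mathcal C$. For the agent model, $P$ is the smallest interval containing the eigenvalues of $\mathcal P_1$ and $\mathcal P_2$.

For a frozen $\rho$, let $\mathcal R(\rho)$ be the reachable subspace of $(\mathcal A(\rho),\mathcal B(\rho))$, let $\mathcal U(\rho)=\ker\mathcal C(\rho)$, and let $q(\rho)$ be the normal rank of $\mathcal C(\rho)(\lambda I-\mathcal A(\rho))^{-1}\mathcal B(\rho)$.

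**Theorem 1.** *Suppose that the agent model has $\mathcal R(\rho)=\mathcal R$, $\mathcal U(\rho)=\mathcal U$ and $q(\rho)\ge1$ for all $\rho\in P$. Then, for every frozen $\sigma$, the network has reachable subspace $\mathbb R^N\otimes\mathcal R$, output kernel $\mathbb R^N\otimes\mathcal U$, and normal rank at least $N$.*

## 3. Output Feedback Controller Design

We work under the following assumption on (2).

**Assumption 1.**

(i) $\mathcal R(\rho)=\mathcal R$ does not depend on $\rho\in P$.

(ii) $\mathcal U(\rho)=\mathcal U$ does not depend on $\rho\in P$. Put $p=n-\dim\mathcal U$.

(iii) Either $q(\rho)\ge3$ for all $\rho\in P$, or $q(\rho)=p=2$ for all $\rho\in P$. □

**Remark 1.** Part (i) holds if all frozen pairs are controllable. Part (ii) holds if $\mathcal C$ is constant or always injective. Both parts are automatic for time-invariant plants. □

**Definition 1.** A *controller* is a causal map from piecewise continuous signals $(\rho,r)$ to locally bounded measurable inputs $v$. It is *stabilizing* if there are $M,\alpha>0$ with the following property. For $D=0$, all admissible $\rho,\tau$ and all initial functions, the closed loop has a solution on $[0,\infty)$, and every solution, on any interval starting at $0$, satisfies

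$$|\omega(t)|\le Me^{-\alpha t}\sup_{[-\bar\tau,0]}|\omega|.$$

□

A *free solution* is a solution of $\dot\xi=\mathcal A(\rho)\xi$ for an admissible $\rho$. For $T\ge\bar\tau$, it is *hidden on $[0,T]$* if every closed subinterval of length $\bar\tau$ contains a time $s$ with $\xi(s)\in\mathcal U$. Let $\Pi$ be the orthogonal projector onto $\mathcal R^\perp$. We consider two conditions, each required to hold for some uniform constants $M,\alpha>0$.

**(C1)** Every free solution satisfies $|\Pi\xi(t)|\le Me^{-\alpha t}|\xi(0)|$ for all $t\ge0$.

**(C2)** For all $T\ge\bar\tau$, every free solution hidden on $[0,T]$ satisfies $|\xi(T)|\le Me^{-\alpha T}|\xi(0)|$.

Condition (C1) says that the unreachable dynamics are stable. Condition (C2) expresses detectability under all samplings with gaps at most $\bar\tau$.

**Theorem 2.** *Let (2) satisfy Assumption 1, and let $\bar\tau>0$. The following statements are equivalent.*

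*(a) There are a stabilizing controller, which does not use $\tau$, and constants $M,\alpha>0$ such that*

$$|\omega(t)|+|v(t)|\le M\big(e^{-\alpha t}|\omega(0)|+D\big),\qquad t\ge0,\tag{3}$$

*for all admissible $\rho,\tau$, all initial functions and all disturbances.*

*(b) There is a stabilizing controller that is allowed to know the entire function $\tau$.*

*(c) Conditions (C1) and (C2) hold.*

**Remark 2.** The observer-based controller of Zakwan, Ahmed and Bajcinca (2020), started from zero, is of type (b). They take $t_0=0$, and our proof of (b)⇒(c) uses only such signals. Hence, under Assumption 1, Theorem 2 covers every delay bound that their theorem certifies, for any choice of gains. □

*Proof.* Let $C$ have orthonormal rows spanning $\mathcal U^\perp$. The matrix $\mathcal C(\rho)C^\top$ is injective, so its pseudoinverse is bounded on $P$. Multiplying $r(t)$ by this pseudoinverse, we may assume that $\mathcal C(\rho)=C$ and $|C|=1$. This preserves $q(\rho)$ and changes the bound on $d_2$ by a constant factor.

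The implication (a)⇒(b) is immediate. Step 1 proves (b)⇒(c), and Steps 2 and 3 prove (c)⇒(a).

**Step 1: necessity.** Take $D=0$. Since $\mathcal A$ is bounded, it suffices to prove (C1) and (C2) for times beyond $2\bar\tau+\bar\delta$. Given $\rho$, let $t_*\le\bar\tau+\bar\delta$ be the first $t_k$ with $t_k\ge\bar\tau$.

The subspace $\mathcal R$ is invariant under every $\mathcal A(\rho)$ and contains the range of every $\mathcal B(\rho)$. Thus the input does not affect $\Pi\omega$. Starting the closed loop at $t_*$, with a free solution as initial function, gives (C1).

Now let $\xi$ be hidden on $[0,T]$, and let $s_0$ be the last zero of $C\xi$ in $[0,\bar\tau]$. While $s_j+\bar\tau<T$, let $s_{j+1}$ be the last zero in $(s_j,s_j+\bar\tau]$. It exists because the zero set is closed and meets every window of length $\bar\tau$. The sequence is finite, since $s_{j+2}>s_j+\bar\tau$. Put $\tau(t)=t-s_j$ on $[s_j,s_{j+1})$, and use the last $s_j$ up to time $T$. This delay is admissible, and $C\xi(t-\tau(t))=0$ on $[\bar\tau,T]$.

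Start the closed loop at $t_*$ with this delay. The zero initial function must give $\omega\equiv0$. So the response of the controller to $r\equiv0$ satisfies $\mathcal B(\rho)v=0$ almost everywhere. Consequently, $\xi$ is also a closed-loop solution on $[t_*,T]$, and (C2) follows from Definition 1.

**Step 2: a contracting cycle.** Take $T_0,\kappa,\kappa_1$ from Lemma 1 and $\kappa_0$ from Lemma 3 in Appendix A. We construct $T$, a multiple of $T_0$, constants $\Gamma,D_0>0$, and a controller on $[0,T]$. It satisfies $|v|\le\Gamma$ whatever the measurements are, and

$$|\omega(0)|\le1,\quad D\le D_0\quad\Longrightarrow\quad|\omega(T)|\le\tfrac12,\quad\sup_{[\bar\tau,T]}|r|\le\Gamma.\tag{4}$$

*Constants.* Let $E\ge1$ bound all transition matrices of $\mathcal A(\rho)$ over intervals of length at most $T_0$, and put $\theta=1/(16E^2)$. By (C1), we can choose $K>n$ such that $E^n4^{n-K}\le\theta$ and all free solutions satisfy $|\Pi\xi(t)|\le\theta|\xi(0)|$ for $t\ge KT_0$.

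Put $T=(K+1)T_0$. Let $\Phi(t)$ be the transition matrix from time $0$, and let $L\ge1$ bound $|\Phi|$ and $|\dot\Phi|$ on $[0,T]$, uniformly in $\rho$. Choose $\eta\in(0,1]$, and then $\varepsilon\in(0,1/4]$, such that

$$\frac{3E^n\kappa\eta}{\kappa_0}\le\theta,\qquad3L\varepsilon\le\eta,\qquad3L^2\sqrt n\Big(\frac{\sqrt nL}{\eta}\Big)^n\varepsilon\le\theta.\tag{5}$$

Write

$$\omega=z+\Phi e+w,\qquad e=\omega(0),$$

where $z$ and $w$ are the zero-state responses to $v$ and $d_1$. The controller can compute $z$ and $\Phi$, and $z(t)\in\mathcal R$. Choose $D_0$ so that $D\le D_0$ implies $\sup_{[0,T]}|w|+\sup|d_2|\le\varepsilon$.

*The controller.* It keeps a list, initially empty, of pairs $(\ell,b)$, where $\ell$ is a row and $b$ is an estimate of $\ell e$. For $j=0,\dots,K-1$, let $Q_j$ be the orthogonal projector onto the common kernel of the rows stored before time $jT_0$. On the block $[jT_0,(j+1)T_0]$, the controller does the following.

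1. It applies the input of Lemma 3 with $Y=C\Phi Q_j$.
2. At the end of the block, it decodes $r(t)$ for all $t$ in a fixed finite $\varepsilon$-dense subset of $[jT_0+\bar\tau,(j+1)T_0]$. Each decoded triple $(\hat s,h,b)$ gives a row $\ell=hC\Phi(\hat s)$.
3. If some of these rows satisfy $|\ell Q_j|>\eta$, it stores the first such pair $(\ell,b)$. We then call the block *informative*.

The stored rows are linearly independent, so at most $n$ blocks are informative. After $K$ blocks, stack the rows into $F$ and the numbers into $\beta$, and set $\hat e=F^+\beta$. If the list is empty or $|F^+\beta|>2$, set $\hat e=0$ instead.

In the last block, the controller steers the known vector $\zeta=z+\Phi\hat e$ into $\mathcal R^\perp$. For this, it applies the minimum-energy input for the current frozen parameter over a time $\min\{T_0,\underline\delta\}/3$. If $\rho$ jumps during this attempt, it makes a second attempt immediately afterwards, which by the dwell time contains no jump. Thus $\zeta(t')\in\mathcal R^\perp$ for some $t'\in[KT_0,T]$. The input is zero after $t'$.

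Applying Lemma 3 block by block bounds $v$ and $z$ on $[0,KT_0]$, independently of the measurements. The steering input is also uniformly bounded, because $|\hat e|\le2$ and the controllability Gramian on $\mathcal R$ is positive definite and continuous in $\rho\in P$. Hence a sufficiently large $\Gamma$ gives both $|v|\le\Gamma$ and the bound on $r$ in (4).

*The estimation error.* Assume $|e|\le1$ and $D\le D_0$. For a decoded measurement, $s=t-\tau(t)$ lies in the current block, and

$$r(t)=Cz(s)+g,\qquad|g-C\Phi(s)e|\le\varepsilon.$$

In particular $|g|\le2L$, so Lemma 3 applies and gives $|b-\ell e|\le2\varepsilon+L\varepsilon\le3L\varepsilon$.

Each stored row has norm at most $L$, and its distance from the span of the earlier rows exceeds $\eta$. If there are $m$ rows, then $\det FF^\top\ge\eta^{2m}$ and $|F|\le\sqrt nL$. Therefore $|F^+|\le(\sqrt nL/\eta)^n$. Let $Q$ be the orthogonal projector onto $\ker F$, with $Q=I$ for an empty list. By (5), $F^+\beta$ is within $\theta/L$ of $(I-Q)e$. So it is not discarded, and

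$$|\hat e-(I-Q)e|\le\theta/L.\tag{6}$$

It remains to bound the free solution $\xi=\Phi Qe$. Suppose that block $j$ is not informative. For each of its decoded measurements, $|hY(\hat s)|\le\eta$, so Lemma 3 gives

$$|Y(s)|\le(\eta+\varepsilon)/\kappa_0+L\varepsilon.$$

The decoding times are $\varepsilon$-dense and $Y$ is $L$-Lipschitz. Hence every window of length $\bar\tau$ in the block contains a point at which

$$|Y|\le(\eta+\varepsilon)/\kappa_0+2L\varepsilon\le2\eta/\kappa_0.$$

Since $Q=Q_jQ$, we have $|C\xi|\le|Y|$. Inequality (A.1) then yields

$$|\xi((j+1)T_0)|\le\tfrac14|\xi(jT_0)|+2\kappa\eta/\kappa_0.$$

In each of the at most $n$ informative blocks, $|\xi|$ grows by a factor of at most $E$. Therefore

$$|\xi(KT_0)|\le E^n\big(4^{n-K}+3\kappa\eta/\kappa_0\big)\le2\theta.$$

Together with (6), this gives $|\Phi(KT_0)(e-\hat e)|\le3\theta$.

At time $t'$, we have $\Pi z=0$ and $(I-\Pi)\zeta=0$. Thus

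$$z(t')+\Phi(t')e=\Pi\Phi(t')e+(I-\Pi)\Phi(t')(e-\hat e),$$

and this vector has norm at most $\theta+3E\theta\le4E\theta$. We conclude that $|\omega(T)|\le4E^2\theta+\varepsilon\le1/2$, which proves (4).

**Step 3: choice of the scale.** A *cycle at scale $\mu>0$* feeds $r/\mu$ to the controller of Step 2 and multiplies the resulting input by $\mu$. At scale $0$ it applies $v=0$. The cycle ends with an *alarm* if $|r|>\Gamma\mu$ at some time after its first $\bar\tau$ time units.

The full controller operates in epochs. An epoch starts with a *listening phase* of length $K'T_0$, in which $v=0$. The integer $K'$ is chosen below. At the end of this phase, set $\mu=2\kappa_1\sup|r|$, where the supremum omits the first $\bar\tau$ time units. Then run cycles $j=0,1,\dots$ at scales $2^{-j}\mu$. An alarm ends the epoch and starts a new one. On each block of length $T_0$, the input depends only on $\rho$ and on earlier measurements, so the closed loop has a unique solution.

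Consider one epoch. Let $V$ be the value of $|\omega|$ at its start, let $X_j$ be the value at the start of cycle $j$, and put $W=\max\{X_0,\mu\}$. By (A.2), $X_0\le4^{-K'}V+\mu/2+\kappa_1D$. Hence

$$X_0>\mu\quad\Longrightarrow\quad X_0\le2\cdot4^{-K'}V+2\kappa_1D.\tag{7}$$

If cycle $j$ has no alarm, then (A.2) also gives

$$X_{j+1}\le\tfrac14X_j+\kappa_1(2\Gamma2^{-j}\mu+D).$$

By induction and variation of constants, there is a constant $\Lambda$, independent of $K'$, such that

$$|\omega|+|v|\le\Lambda(2^{-j}W+D)\tag{8}$$

throughout cycle $j$. This includes a cycle that ends with an alarm. Fix $K'\ge1$ with $4^{K'}\ge8\Lambda$.

Suppose that the alarm occurs in cycle $J$. If both $X_0\le\mu$ and $D\le D_02^{-J}\mu$ held, then repeated use of (4) would exclude this alarm. So either $W=X_0$ and (7) applies, or $W=\mu$ and $2^{-J}W<D/D_0$. In both cases, (8) shows that the next epoch starts with

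$$V^+\le2^{-J-2}V+\Lambda_1D,$$

for a constant $\Lambda_1$.

Call cycles and listening phases simply *phases*. The epoch just considered has $J+2$ phases. By induction, an epoch preceded by $i$ phases starts with $V\le2^{-i}|\omega(0)|+2\Lambda_1D$. Moreover, $W$ and the state during listening are bounded by a constant times $V+D$. Combining these facts with (8), we find $\Lambda_2$ such that

$$|\omega|+|v|\le\Lambda_2\big(2^{-i}|\omega(0)|+D\big)$$

throughout phase number $i$, for every $i\ge0$. Each phase lasts at most $T^*=\max\{T,K'T_0\}$. This gives (3) with $\alpha=(\ln2)/T^*$. ∎

For networks, we obtain the following consequence.

**Corollary 1.** *Let the agent model satisfy the hypotheses of Theorem 1. Suppose that $N\ge3$, or that $N=2$ and each agent has one output. Then Theorem 2 applies to the network (1). Moreover:*

*(i) Suppose that $\mathcal P_1$ and $\mathcal P_2$ commute, with eigenvalues $\lambda_{1i},\lambda_{2i}$ in a common orthonormal eigenbasis. Then (a) holds if and only if, for each $i$, the agent model satisfies (C1) and (C2) with $\rho$ restricted to the interval between $\lambda_{1i}$ and $\lambda_{2i}$.*

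*(ii) Suppose that the frozen agent models are controllable and have injective output matrices. Then (a) holds for every $\bar\tau>0$, whether or not $\mathcal P_1$ and $\mathcal P_2$ commute.*

The next result shows that some rank condition is needed in Theorem 2.

**Theorem 3.** *Let (2) have one output, and let $\mathcal A(\rho_0)$ have a real eigenvalue $a>0$ for some $\rho_0\in P$. If $\bar\tau\ge(2\ln3)/a$, then no controller that does not know $\tau$ is stabilizing.*

## 4. Application to Multi-agent Systems

### 4.1 Nonholonomic Agents

The example of Zakwan, Ahmed and Bajcinca (2020) has six agents, $P=[0,2]$, and

$$\mathcal A(\rho)=\Big(1-\frac\rho2\Big)\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}1&0\\0&0.6\end{bmatrix},\qquad\mathcal C=I_2.$$

They report stability for $\bar\tau<0.3593$. By Corollary 1(ii), the estimate (3) can be achieved for every $\bar\tau$ and all dwell-time bounds. The same is true for the agent model alone, since it has $q=p=2$.

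No linear controller can do this. We show that if $r\mapsto v$ is linear for each fixed $\rho$, and the controller does not know $\tau$, then it fails for $\bar\tau>\pi$. The argument averages a varying delay into a distributed one, in the spirit of Michiels et al. (2005).

Keep $\sigma$ constant. Both pattern matrices of the example annihilate the vector of ones. The network therefore has a free solution $\xi$ of constant nonzero norm with $\xi(t-\pi)=-\xi(t)$. Use $\xi$ as the initial function, and put $\Delta=\bar\tau-\pi$. On each interval $[j\Delta,(j+1)\Delta)$, choose $\tau\in\{\Delta,\Delta+\pi\}$ by an independent fair coin.

The states measured on this interval depend only on earlier coins. Hence

$$\mathbb E\,y(t)=\tfrac12\big(\mathbb E\,x(t-\Delta)+\mathbb E\,x(t-\Delta-\pi)\big).$$

On a bounded horizon these expectations are finite sums. Linearity and induction on $j$ give $\mathbb E\,y=0$, $\mathbb E\,u=0$ and $\mathbb E\,x=\xi$. This contradicts uniform exponential decay.

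### 4.2 Agents with Position Measurements

Take $N\ge2$, commuting pattern matrices, and the agent model

$$\ddot\chi=-(a_0+a_1\rho)\chi+v,\qquad r(t)=\chi(t-\tau(t)).$$

Let $a^*=\max_{\rho\in P}(a_0+a_1\rho)$. We claim that the network can be stabilized if and only if

$$a^*\bar\tau^2<\pi^2.$$

The agents are controllable, so only (C2) has to be checked. By Sturm comparison, a nonzero free solution has at most one zero if $a^*\le0$. If $a^*>0$, its zeros are at least $\pi/\sqrt{a^*}$ apart. A solution hidden on $[0,3\bar\tau]$ has two distinct zeros at most $\bar\tau$ apart. Under the displayed inequality it therefore vanishes, and (C2) holds.

Conversely, $a^*$ is attained at an eigenvalue of $\mathcal P_1$ or $\mathcal P_2$. When $a^*\bar\tau^2\ge\pi^2$, the corresponding mode has the hidden solution $\sin(\sqrt{a^*}\,t)$, which does not decay. Corollary 1(i) now proves the claim.

In particular, two linearized inverted pendulums $\ddot\chi=a^2\chi+v$, $a>0$, that share an unknown delay can be stabilized for every $\bar\tau$. A single pendulum also satisfies (C1) and (C2) for every $\bar\tau$. Yet, by Theorem 3, it cannot be stabilized once $\bar\tau\ge(2\ln3)/a$.

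### 4.3 Computational Aspects

The controller needs a simulation of the plant, a finite library of probing inputs, and elementary linear algebra. Several of its constants come from compactness arguments, and the overshoot $M$ may be extremely large. Theorem 2 therefore identifies the achievable margin but does not provide a tuned design.

## 5. Conclusion

Under Assumption 1, and when the unreachable dynamics are stable, the margin for an unknown fast-varying output delay equals the margin for detectability under aperiodic sampling. For a single output this can fail. We have not settled the cases $q=2<p$ and $q=1<p$, or the case in which the reachable subspace or the output kernel varies with the parameter. It would also be useful to know whether a distributed controller can attain the same margin.

## Appendix A. Technical Lemmas

Lemma 1 is a quantitative form of (C2). Lemma 2 provides approximate output tracking, which Lemma 3 uses to encode time in the output. Throughout, $C$ is the normalized output matrix from the proof of Theorem 2, and

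$$G_\rho(\lambda)=C(\lambda I-\mathcal A(\rho))^{-1}\mathcal B(\rho).$$

By shift invariance, the lemmas hold from any initial time.

**Lemma 1.** *Assume (C2). There are $T_0>\bar\tau$ and $\kappa,\kappa_1>0$ such that every free solution satisfies*

$$|\xi(T_0)|\le\tfrac14|\xi(0)|+\kappa\psi(\xi),\qquad\psi(\xi)=\max_{t\in[\bar\tau,T_0]}\ \min_{s\in[t-\bar\tau,t]}|C\xi(s)|,\tag{A.1}$$

*and every solution of (2) satisfies, for all integers $j\ge1$,*

$$|\omega(jT_0)|\le4^{-j}|\omega(0)|+\kappa_1\Big(\sup_{[\bar\tau,jT_0]}|r|+\sup_{[0,jT_0]}|v|+D\Big).\tag{A.2}$$

*Proof.* Choose $T_0>\bar\tau$ with $Me^{-\alpha T_0}<1/4$ in (C2). If (A.1) fails for every $\kappa$, there are free solutions with $|\xi_i(0)|=1$ and $|\xi_i(T_0)|>1/4+i\psi(\xi_i)$. They are uniformly bounded, so $\psi(\xi_i)\to0$.

The number of switching instants in $[0,T_0]$ is bounded. Along a subsequence, these instants, the parameter values and the initial states all converge. The limiting parameter is admissible. By Gronwall's inequality, $\xi_i$ converges uniformly to a free solution $\xi$. Since $\psi$ is continuous in the uniform norm, $\psi(\xi)=0$, so $\xi$ is hidden on $[0,T_0]$. But $|\xi(0)|=1$ and $|\xi(T_0)|\ge1/4$, a contradiction.

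For (A.2), let $\xi$ be the free solution with $\xi(0)=\omega(0)$. On $[0,T_0]$, the difference $\omega-\xi$ is bounded by a constant times $\sup|v|+D$. Taking $s=t-\tau(t)$ in the definition of $\psi$, we see that $\psi(\xi)$ is at most $\sup_{[\bar\tau,T_0]}|r|$ plus a term of the same kind. So (A.1) gives the case $j=1$. The general case follows by iteration and a geometric sum. ∎

**Lemma 2.** *Let $\mathcal H$ be a compact set of pairs $(H,\rho)$ such that $HG_\rho$ has full row normal rank. For all $Z,\Delta,\delta>0$ there is $Z'$ with the following property. Let $(H,\rho)\in\mathcal H$ and $|z_0|\le Z$, and let $\gamma$ be $Z$-Lipschitz on $[0,\Delta]$ with $\gamma(0)=0$. Then there is a continuous input with $|v|\le Z'$ such that the solution of the frozen system $\dot z=\mathcal A(\rho)z+\mathcal B(\rho)v$, $z(0)=z_0$, satisfies*

$$|HC(z(s)-z_0)-\gamma(s)|<\delta,\qquad s\in[0,\Delta].$$

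*Proof.* Fix the data. Let $S(\lambda)$ be a rational right inverse of $HG_\rho$, and choose $j$ so that $\lambda^{-j}S(\lambda)$ is strictly proper. Let $f$ be smooth and zero near $0$. Driving this filter by $f^{(j)}$ produces a continuous input whose zero-state output through $HG_\rho$ is exactly $f$.

Such functions $f$ are uniformly dense among the continuous functions that vanish at $0$. In particular, they approximate $\gamma(s)-HC(e^{\mathcal A(\rho)s}-I)z_0$. This gives a suitable input for the fixed data.

The same input works for all nearby data. The set of data is compact by the Arzelà–Ascoli theorem. So finitely many inputs suffice, and they have a common bound $Z'$. ∎

**Lemma 3.** *Let Assumption 1 hold, and fix $T_0>0$. There is $\kappa_0\in(0,1]$ such that, for all $L\ge1$, $Z>0$ and $\varepsilon\in(0,1)$, there is $Z'$ with the following property.*

*Consider $\dot z=\mathcal A(\rho)z+\mathcal B(\rho)v$ on $[0,T_0]$, with $\rho$ admissible and $|z(0)|\le Z$. Let $Y(s)\in\mathbb R^{p\times n}$ be $L$-Lipschitz. There is a piecewise continuous input with $|v|\le Z'$ that depends only on $z(0)$ and, causally, on $\rho$ and $Y$. There is also a decoder, available at time $T_0$, that assigns to each $y\in\mathbb R^p$ a time $\hat s\in[0,T_0]$, a unit row $h$ and a number $b$. Whenever $y=Cz(s)+g$ with $s\in[0,T_0]$ and $|g|\le2L$, we have*

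$$|\hat s-s|\le\varepsilon,\qquad|b-hg|\le\varepsilon,\qquad|hY(\hat s)|\ge\kappa_0|Y(\hat s)|-\varepsilon.\tag{A.3}$$

*Proof.* Divide $[0,T_0]$ into slots $I_m=[m\Delta,(m+1)\Delta]$, with $\Delta\le\varepsilon/(4L)$ and $2\Delta<\underline\delta$. Cut the slots further at the jumps of $\rho$. The number of resulting pieces is at most some $m_0$ that does not depend on $\rho$.

On each piece, we shall prescribe the increments of certain outputs $HCz$. The pairs $(H,\rho)$ will lie in fixed compact sets as in Lemma 2. The references will be uniformly Lipschitz and known up to the end of the current slot. At the start of a piece, apply the input of Lemma 2 with $\delta=\varepsilon/(2m_0)$, and stop it when the piece ends. Induction over the pieces gives a uniform bound $Z'$. The tracking error accumulated over consecutive pieces is at most $\varepsilon/2$.

**Case 1: $q(\rho)\ge3$ on $P$.**

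*Choice of rows.* We first show that, for almost every pair of rows $(c,h)$, the matrix $[c;h]G_\rho$ has normal rank two for all $\rho\in P$. Near any given parameter value, we can fix a real $\lambda$ and three columns of $G_\rho(\lambda)$ that form a smooth matrix $S(\rho)$ of rank three. A loss of rank then implies

$$(c\cos\phi+h\sin\phi)S(\rho)=0$$

for some $\phi$. The left side is a submersion into $\mathbb R^3$ in the $2p+2$ variables $(c,h,\phi,\rho)$. Its zero set is a manifold of dimension $2p-1$, so the projection of this set onto $(c,h)$ has measure zero. Finitely many neighborhoods cover $P$, which proves the claim.

We can therefore fix a unit row $c$ and a set $\mathcal N$ of $2p-1$ unit rows with two properties. Any $p$ members of $\mathcal N$ are linearly independent, and $[c;h]G_\rho$ has normal rank two for all $h\in\mathcal N$ and $\rho\in P$. Since $\mathcal N$ is finite, there is $\kappa_0\in(0,1]$ such that, for every matrix $Y$ with $p$ rows, any $p$ members of $\mathcal N$ include an $h$ with $|hY|\ge\kappa_0|Y|$.

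Fix $h\in\mathcal N$ and $\rho\in P$. The real rows $h'$ for which $[c;h;h']G_\rho$ has normal rank two form a subspace, which is proper because $q(\rho)\ge3$. It contains at most $p-1$ members of $\mathcal N$. So at least $p$ members give rank three, and they continue to do so on a closed neighborhood of $\rho$. Using a finite cover of $P$, we obtain $p$-element sets $\mathcal N(h,\rho)\subset\mathcal N$ such that all pairs $([c;h;h'],\rho)$ with $h'\in\mathcal N(h,\rho)$ lie in one compact set of pairs of rank three.

*The input.* Put $R=6L/\Delta$, and let $h_{-1}\in\mathcal N$ maximize $|hY(0)|$. At time $m\Delta$, choose $h'\in\mathcal N(h_{m-1},\rho(m\Delta))$ to maximize $|h'Y(m\Delta)|$. On $I_m$, prescribe that $cCz$ increases at speed $R$, while $h_{m-1}Cz$ and $h'Cz$ stay constant.

If $\rho$ does not jump in the interior of the slot, set $h_m=h'$. If it does, drop the requirement on $h'$ from the jump onward, and set $h_m=h_{m-1}$. The remaining two rows have rank two for the new parameter value, so Lemma 2 still applies. In either case,

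$$|cC(z(s)-z(0))-Rs|\le\varepsilon/2\quad\text{on }[0,T_0],$$

$$|h_mC(z(s)-z(m\Delta))|\le\varepsilon/2\quad\text{on }I_m\cup I_{m+1}.$$

Two consecutive slots cannot both contain a jump. Hence $h_m$ was selected at time $m\Delta$ or $(m-1)\Delta$, and

$$|h_mY(s)|\ge\kappa_0|Y(s)|-4L\Delta\ge\kappa_0|Y(s)|-\varepsilon,\qquad s\in I_m.$$

*The decoder.* Let $\hat s$ be the point of $[0,T_0]$ nearest to $(c(y-Cz(0))-3L)/R$. Choose $m$ with $\hat s\in I_m$, and put $h=h_m$ and $b=h_m(y-Cz(m\Delta))$.

If $y=Cz(s)+g$ with $|g|\le2L$, then $|c(y-Cz(0))-Rs|\le3L$. Thus $\hat s\le s\le\hat s+\Delta$, and so $s\in I_m\cup I_{m+1}$. All three inequalities in (A.3) follow.

**Case 2: $q(\rho)=p=2$ on $P$.** Here we take $H=I_2$ and $\kappa_0=1$.

*The input.* At time $m\Delta$, choose a unit row $h_m$ with $|h_mY(m\Delta)|=|Y(m\Delta)|$. Choose its sign so that its angle with $h_{m-1}$ is at most $\pi/2$, where $h_{-1}=h_0$. On $I_m$, let $h(s)$ turn at constant speed from $h_{m-1}$ to $h_m$ through this angle. Then $h(\cdot)$ is Lipschitz with constant $\pi/(2\Delta)$.

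Let $\varsigma_1\ge\varsigma_2$ be the singular values of $Y(m\Delta)$, and let $\phi$ be the angle between $h(s)$ and $h_m$. Then

$$|h(s)Y(m\Delta)|^2=\varsigma_1^2\cos^2\phi+\varsigma_2^2\sin^2\phi,$$

which does not decrease during the turn. Since $|h_{m-1}Y(m\Delta)|\ge|Y(m\Delta)|-2L\Delta$, we obtain

$$|h(s)Y(s)|\ge|Y(s)|-4L\Delta\ge|Y(s)|-\varepsilon,\qquad s\in[0,T_0].$$

Let $h(s)^\perp$ be the column vector obtained by rotating $h(s)^\top$ through $\pi/2$. Put

$$R=\frac{6\pi L}{\varepsilon\Delta},\qquad\gamma(s)=6Le^{Rs}h(s)^\perp,\qquad y_0=Cz(0)-\gamma(0).$$

Prescribe that $Cz$ has the same increments as $\gamma$. Then $|Cz(s)-y_0-\gamma(s)|\le\varepsilon/2$ on $[0,T_0]$.

*The decoder.* Let $\hat s$ be the point of $[0,T_0]$ nearest to $R^{-1}\ln(|y-y_0|/(6L))$, with $\hat s=0$ if $y=y_0$. Put $h=h(\hat s)$ and $b=h(y-y_0)$.

If $y=Cz(s)+g$ with $|g|\le2L$, then $|y-y_0-\gamma(s)|\le3L\le|\gamma(s)|/2$. Using $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$, we get

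$$|\hat s-s|\le\frac{6L}{R|\gamma(s)|}\le\frac1R\le\varepsilon.$$

Since $h(s)\gamma(s)=0$, we also have

$$|b-hg|\le\frac\varepsilon2+|h(\hat s)-h(s)|\,|\gamma(s)|\le\frac\varepsilon2+\frac{3\pi L}{R\Delta}=\varepsilon.$$

This proves (A.3). ∎

## Appendix B. Proofs of the Remaining Results

*Proof of Theorem 1.* For a frozen $\sigma$, the pattern matrix is symmetric. Its eigenvalues $\nu_1,\dots,\nu_N$ lie in $P$, as one sees from Rayleigh quotients. Let $U$ be an orthogonal matrix that diagonalizes it. Transforming the state, input and output by $U\otimes I$ turns the frozen network into the direct sum of the agent models at $\nu_1,\dots,\nu_N$. Normal ranks add under direct sums. The subspaces $\mathbb R^N\otimes\mathcal R$ and $\mathbb R^N\otimes\mathcal U$ are invariant under $U\otimes I$. The three claims follow. ∎

*Proof of Corollary 1.* Theorem 1 gives Assumption 1 for the network. When $N=2$ and each agent has one output, we have $2\le q\le p\le2$.

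For (i), a single $U$ works for all $\sigma$. As in Zakwan, Ahmed and Bajcinca (2020), the network splits into $N$ copies of the agent model with parameters $\nu_i=\sigma\lambda_{1i}+(1-\sigma)\lambda_{2i}$. For each $i$, every admissible signal between $\lambda_{1i}$ and $\lambda_{2i}$ arises from an admissible $\sigma$.

Condition (C1) splits along these modes. If a network solution is hidden, then so is each of its modes. Conversely, a hidden solution of one mode, completed by zeros, is a hidden network solution. Thus (C2) splits as well.

For (ii), we have $\Pi=0$ and the output kernel of the network is $\{0\}$. A hidden solution then vanishes at some time, and hence identically. So (C1) and (C2) hold for every $\bar\tau$. ∎

*Proof of Theorem 3.* We compare the growth of an uncertainty interval with its reduction by the measurements, as in data-rate arguments (Tatikonda and Mitter, 2004).

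Suppose that a stabilizing controller exists. Take $D=0$ and $\rho\equiv\rho_0$, and let $f$ be a real eigenvector for $a$. If $\mathcal C(\rho_0)f=0$, then $e^{at}f$ is a closed-loop solution, by the argument in Step 1 of the proof of Theorem 2. This is impossible, so we may normalize $\mathcal C(\rho_0)f=1$.

Put $\Delta=(\ln3)/a$, so that $2\Delta\le\bar\tau$. Consider the initial functions $\beta e^{at}f$ with $\beta\in J_{-1}=[0,1]$. Under a common input, their undelayed outputs have the form $y_\beta(t)=y_0(t)+\beta e^{at}$.

We construct nested closed intervals $J_j$, $j\ge0$, each at least one third as long as its predecessor. For suitable delays, all $\beta\in J_j$ will produce the same measurement on $[0,(j+1)\Delta)$, and hence the same input.

Suppose that $J_{j-1}$ is given. The values $y_\beta((j-1)\Delta)$, $\beta\in J_{j-1}$, fill an interval $X$ of some length $l$. Since $e^{a\Delta}=3$, there is a number $x^*$, independent of $\beta$, such that

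$$y_\beta(j\Delta)-x^*=3\big(y_\beta((j-1)\Delta)-x^*\big).$$

Let $y^*$ be an endpoint of $X$ farthest from $x^*$, so that $|y^*-x^*|\ge l/2$. The points of $X$ between $x^*+(y^*-x^*)/3$ and $y^*$ form an interval of length at least $l/3$. Let $J_j$ consist of the corresponding values of $\beta$.

For each $\beta\in J_j$, the intermediate value theorem gives a time $s\in[(j-1)\Delta,j\Delta]$ with $y_\beta(s)=y^*$. The delay $\tau(t)=t-s\in[0,2\Delta]$ then produces $r\equiv y^*$ on $[j\Delta,(j+1)\Delta)$. This completes the induction.

The interval $J_j$ has length at least $3^{-j-1}$. At time $(j+1)\Delta$, the states corresponding to its two endpoints therefore differ by at least $|f|$. Since $j$ is arbitrary and the initial functions are uniformly bounded, this contradicts Definition 1. ∎
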